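# The Complexity of Exact and Approximate Nash Equilibria in Piecewise Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bimatrix games that are divided into a fixed grid of blocks, where in each block one player's payoff is a fixed decreasing affine function of the other's. When the payoffs are otherwise unrestricted, we classify every such class of games. If the diagonal transformation of Pi, Heyman and Gupta reduces all games in the class to rank at most one, exact equilibria can be computed in polynomial time. If it reduces them to bounded rank but not to rank one, the problem is PPAD-complete and has an FPTAS. Every remaining class is as hard as general bimatrix games, at every accuracy. When the payoffs in each block are confined to an interval, we prove a dichotomy between an FPTAS and this last alternative. Finally, we consider two-player contests with fixed, efficiently computable utility functions that have continuous positive derivatives. Equilibria can be computed to exponential precision in polynomial time if either player has constant absolute risk aversion. For every other pair of such utility functions, the problem is PPAD-complete.

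## 1 Introduction

Zero-sum games can be solved by linear programming, whereas finding a Nash equilibrium (NE) of a general bimatrix game is PPAD-complete [4, 5]. A natural response is to look for games that are zero-sum in disguise. Moulin and Vial [10] characterized the games that become zero-sum under a positive affine transformation (PAT) of the payoffs.

Kannan and Theobald [8] measured the distance from zero-sum by the *rank* of a game $(A,B)$, which is the rank of $A+B$. They gave an approximation scheme for each fixed rank. Adsul et al. [1] solved rank-one games exactly in polynomial time. Mehta [9] proved PPAD-hardness at rank three, and hardness at rank two was announced by Chen and Paparas, as reported in [1]. Heyman and Gupta [6, 7] used PATs to lower the rank. Pi, Heyman and Gupta [12] added the transformation $(A,B)\mapsto(AD_1,D_2B)$, with $D_1,D_2$ positive diagonal matrices. It moves the equilibria, but by a known bijection.

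Each of these transformations enlarges the set of tractable games, and one would like to know whether further ones remain to be found. We answer this question for *piecewise zero-sum games*. Every action has one of finitely many types, such as a price, a stake or a level of armament. The pair of types determines a downward-sloping line of payoff pairs, and the pair of actions determines a point on that line. We fix the lines and consider all games built from them. Our results are as follows.

1. If any point on each line is allowed, the complexity is determined by the rank that the transformations of [12] can achieve (Theorem 2). Unless PPAD has polynomial time algorithms, exact equilibria are tractable if and only if every game in the class reduces to rank at most one. A fully polynomial time approximation scheme (FPTAS) exists if and only if the games reduce to bounded rank.
2. If the lines are cut down to closed intervals, the class either has an FPTAS or simulates all bimatrix games with a constant-factor loss of accuracy (Theorem 1).
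3. Consider two-player contests with fixed utility functions, regular in the sense of Section 5, and an accuracy given in binary. These are solvable in polynomial time if either player has constant absolute risk aversion. Otherwise they are PPAD-complete, even when winning probabilities are strictly monotone in effort (Theorem 3).

The algorithms combine [12] with [1] and [8]. Our main contribution is the converse, that every class missed by these algorithms is hard. The hardness theorems for fixed rank leave the payoff sum to the reduction, whereas here it is prescribed. We borrow Mehta's encoding of a circuit by a linear program [9]. Cai and Daskalakis [3] showed that polymatrix games with strictly competitive edges are PPAD-complete. Section 3.2 exploits the same inconsistency between payoff scales, but needs only one fixed cycle and also preserves constant accuracy.

### 1.1 Notation

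Vectors are written in bold. We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector and $\mathbf e_k$ for the $k$-th unit vector. Let $\mathcal M$ be the space of matrices of the form $\mathbf 1\mathbf u^{\mathsf T}+\mathbf v\mathbf 1^{\mathsf T}$. The *reduced rank* of a matrix $E$ is
$$\operatorname{rr}(E)=\min_{M\in\mathcal M}\operatorname{rank}(E-M).$$
The minimum is attained by the matrix $(e_{ij}-e_{i1}-e_{1j}+e_{11})$, because this differencing annihilates $\mathcal M$ and does not increase rank. Deleting or duplicating rows and columns does not increase the reduced rank.

### 1.2 Outline of the paper

Section 2 gives the definitions and the results that we quote. Section 3 proves the dichotomy for approximate equilibria, and Section 4 the classification of unrestricted classes. Section 5 treats contests. Two auxiliary lemmas are proved in Appendix A.

## 2 Preliminaries

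In the game $(A,B)$, the *regrets* of the two players at a mixed profile $(\mathbf p,\mathbf q)$ are
$$\max_i(A\mathbf q)_i-\mathbf p^{\mathsf T}A\mathbf q\qquad\text{and}\qquad \max_j(B^{\mathsf T}\mathbf p)_j-\mathbf p^{\mathsf T}B\mathbf q .$$
The profile is an $\varepsilon$-NE if both are at most $\varepsilon$, and an NE if both are zero. An FPTAS finds an $\varepsilon$-NE in time polynomial in the input length and $1/\varepsilon$.

### 2.1 Diagonal Transformations

Let $D_1=\operatorname{diag}(d_j)$ and $D_2=\operatorname{diag}(r_i)$ have positive diagonal entries. A *diagonal transformation* of $(A,B)$ is a game
$$(AD_1+\mathbf 1\mathbf u^{\mathsf T},\ D_2B+\mathbf v\mathbf 1^{\mathsf T}).\tag{1}$$
PATs are the case of scalar $D_1,D_2$. The least rank of a game (1) is
$$\kappa(A,B)=\min_{D_1,D_2}\operatorname{rr}(AD_1+D_2B).$$
The bijection in the next lemma is from [12]. We prove the error bound that we need.

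**Lemma 1.** *Suppose all $r_i,d_j$ lie in $[1/\mu,\mu]$. Map a profile $(\tilde{\mathbf p},\tilde{\mathbf q})$ of (1) to the profile*
$$\mathbf p=\frac{D_2\tilde{\mathbf p}}{\mathbf 1^{\mathsf T}D_2\tilde{\mathbf p}},\qquad \mathbf q=\frac{D_1\tilde{\mathbf q}}{\mathbf 1^{\mathsf T}D_1\tilde{\mathbf q}}$$
*of $(A,B)$. This bijection multiplies each regret by a factor in $[\mu^{-3},\mu^3]$.*

*Proof.* The vectors $\mathbf u,\mathbf v$ do not affect regrets. Let $\alpha_1,\alpha_2\in[1/\mu,\mu]$ be the two denominators. The regret of player 1 at $(\mathbf p,\mathbf q)$ is
$$\sum_i\frac{r_i}{\alpha_1\alpha_2}\,\tilde p_i\Big(\max_k(AD_1\tilde{\mathbf q})_k-(AD_1\tilde{\mathbf q})_i\Big).$$
Every term is nonnegative, and deleting the fractions gives the regret in (1). The argument for player 2 is symmetric. ∎

### 2.2 Piecewise Zero-Sum Games

**Definition 1 (Template).** A *template* $\Omega$ consists of finite sets $S,T$ of row and column types and, for each *block* $(s,t)\in S\times T$:

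- rational numbers $\rho_{st}>0$ and $\gamma_{st}$;
- a nonempty closed interval $I_{st}$ with rational or infinite endpoints.

An *$\Omega$-game* is a rational game $(A,B)$, given together with a type for each row and column, such that
$$a_{ij}\in I_{st}\qquad\text{and}\qquad b_{ij}=\gamma_{st}-\rho_{st}a_{ij}$$
whenever $i$ has type $s$ and $j$ has type $t$. A block is *free* if $I_{st}$ is not a single point. The template is *unrestricted* if every $I_{st}=\mathbb R$.

A type may have any number of actions, including none. The template is always fixed, and constants may depend on it.

**Definition 2 (Flatness).** A rectangle $S'\times T'\subseteq S\times T$ is *flat* if there are positive rationals $r_s,d_t$ with $d_t=r_s\rho_{st}$ for each of its free blocks. A mixed profile is *flat* if the types of the actions that it uses span a flat rectangle.

On a flat rectangle, $d_ta_{ij}+r_sb_{ij}$ is constant on each block. On a free block this constant is $r_s\gamma_{st}$. Subrectangles of a flat rectangle are flat.

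**Definition 3 (Universality).** A template $\Omega$ is *universal* if there is a constant $c_\Omega$ with the following property. Every rational $N\times N$ game $(R,C)$ with payoffs in $[0,1]$ can be mapped in polynomial time to an $\Omega$-game $G$ with payoffs in $[-c_\Omega,c_\Omega]$. Moreover, a polynomial time map on profiles sends every $\varepsilon$-NE of $G$ to a $c_\Omega\varepsilon$-NE of $(R,C)$, for all $\varepsilon\ge0$.

### 2.3 Known Complexity Results

We use the following facts.

- **(F1)** An NE of a rational game of rank at most one can be computed in polynomial time [1].
- **(F2)** Finding an NE of a rational bimatrix game is in PPAD. Finding a $1/N$-NE of an $N\times N$ game with payoffs in $[0,1]$ is PPAD-hard [4].
- **(F3)** Under the exponential time hypothesis for PPAD, there is a constant $\varepsilon>0$ for which finding an $\varepsilon$-NE of such a game takes time $N^{\log^{1-o(1)}N}$ [13].
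- **(F4)** It is PPAD-hard to find a fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a *linear circuit*, whose gates are rational constants, addition, maximum and multiplication by rational constants [9].

By Lemma 1 and (F1), an NE can be computed in polynomial time from rational $D_1,D_2$ with $\operatorname{rr}(AD_1+D_2B)\le1$.

For a universal template, (F2) shows that finding an NE is PPAD-complete, and that there is no FPTAS unless PPAD $\subseteq$ FP. Under the hypothesis of (F3), some constant accuracy cannot be reached in polynomial time.

## 3 A Dichotomy for Approximate Nash Equilibria

In this section the intervals of the template are arbitrary. Dominance may then keep some types out of all equilibria, so the criterion refers to the rectangles on which equilibria lie.

**Theorem 1.** *Let $\Omega$ be a template. If every $\Omega$-game has a flat NE, then $\Omega$-games admit an FPTAS. Otherwise $\Omega$ is universal.*

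### 3.1 An Algorithm for Flat Equilibria

We use the grid method of [8], restricted to a rectangle of actions. Suppose that
$$a_{ij}+b_{ij}=\langle\mathbf x_i,\mathbf y_j\rangle\qquad\text{for }(i,j)\in I\times J,$$
with given rational vectors $\mathbf x_i,\mathbf y_j\in[-\chi,\chi]^k$ and $\chi\ge1$. Write $\mathbf x(\mathbf p)=\sum_ip_i\mathbf x_i$ and $\mathbf y(\mathbf q)=\sum_jq_j\mathbf y_j$.

> **Algorithm 1.** Set $\delta=\varepsilon/(2k\chi)$. For each $\hat{\mathbf x}\in\delta\mathbb Z^k\cap[-\chi,\chi]^k$:
>
> 1. Minimize $u+v-\langle\hat{\mathbf x},\mathbf y(\mathbf q)\rangle$ over $u,v\in\mathbb R$ and profiles $(\mathbf p,\mathbf q)$ supported in $I\times J$, subject to $A\mathbf q\le u\mathbf 1$, $B^{\mathsf T}\mathbf p\le v\mathbf 1$ and $\|\mathbf x(\mathbf p)-\hat{\mathbf x}\|_\infty\le\delta$.
> 2. If the minimum is at most $\varepsilon/2$, return $(\mathbf p,\mathbf q)$.

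**Lemma 2.** *For $0<\varepsilon\le1$, Algorithm 1 solves $O(k\chi^2/\varepsilon)^k$ linear programs. Any profile that it returns is an $\varepsilon$-NE of the whole game. It returns a profile whenever some NE is supported in $I\times J$.*

*Proof.* At a feasible point, the objective is within $k\chi\delta=\varepsilon/2$ of $u+v-\mathbf p^{\mathsf T}(A+B)\mathbf q$. The latter is at least the sum of the regrets, so a returned profile is an $\varepsilon$-NE. An NE supported in $I\times J$, with $u,v$ equal to its payoffs, is feasible for some $\hat{\mathbf x}$. Its objective value is at most $\varepsilon/2$. ∎

*Proof of the first part of Theorem 1.* For each flat rectangle $S'\times T'$, scale the game by its numbers $r_s,d_t$, using the factor $1$ for all other types. On that rectangle the payoff sum becomes a constant $e_{st}$ on each block. Take $\mathbf x_i=\mathbf e_s$ for a row of type $s$, and $\mathbf y_j=(e_{st})_{s\in S'}$ for a column of type $t$. Run Algorithm 1 with accuracy $\varepsilon/\mu^3$, where $\mu$ is as in Lemma 1.

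The numbers $k,\chi,\mu$ and the number of rectangles are constants. The bijection of Lemma 1 preserves supports, so by hypothesis some run succeeds. Its output maps to an $\varepsilon$-NE. ∎

### 3.2 Twisted Cycles

We now show that a single game without a flat NE can simulate every game.

*Proof of the second part of Theorem 1.* Fix an $\Omega$-game $G^0$ with no flat NE. Constants below may depend on $G^0$.

**Step 1: Near-equilibria of $G^0$ use a twisted cycle.** The flat profiles form a compact set, on which the larger regret has a positive minimum. This persists under small changes of payoffs. We may therefore assume that $a^0_{ij}$ is interior to $I_{st}$ in every free block.

There is a rational $\eta\in(0,1)$ such that, in every $\eta$-NE of $G^0$, the types of the actions with probability at least $\eta$ span a non-flat rectangle. Otherwise, deleting the remaining actions and renormalizing would give flat profiles with regrets $O(\eta)$, for arbitrarily small $\eta$.

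A *cycle* is a list of distinct rows $i_1,\dots,i_k$ and distinct columns $j_1,\dots,j_k$ of $G^0$, with $k\ge2$, such that all cells $(i_l,j_l)$ and $(i_l,j_{l-1})$ lie in free blocks. Here $j_0=j_k$. Write $\rho(i,j)$ for the coefficient of the block containing $(i,j)$, and define
$$r_1=1,\qquad d_l=r_l\,\rho(i_l,j_l),\qquad r_{l+1}=\frac{d_l}{\rho(i_{l+1},j_l)}\ \ (l<k),\qquad h=\frac{\rho(i_1,j_k)}{d_k}.$$
The cycle is *twisted* if $h\neq1$.

Any set of actions whose types span a non-flat rectangle contains a twisted cycle. To see this, keep one action of each type and solve the equations $d_t=r_s\rho_{st}$ along a spanning forest of the bipartite graph of free blocks. Some other free block violates its equation, and it closes a twisted cycle.

**Step 2: The construction.** Let $(R,C)$ be an $N\times N$ game with payoffs in $[0,1]$. We attach a side game to each twisted cycle. Put
$$Y=\frac{R+C}{1-h},\qquad X=R-Y,\qquad\text{so that}\qquad X+Y=R,\quad X+hY=-C.\tag{2}$$
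Each action on the cycle receives a set of *tactics*, which are vectors in $\mathbb Q^N$. In the following table, $n$ ranges over $[N]$.

| Action | Tactics |
|---|---|
| $i_1$ and $j_1$ | $\mathbf e_n$ |
| $i_l$ for $l\ge2$ | $\pm(h+1)\mathbf e_n/\eta$ |
| $j_l$ for $l\ge2$ | $\mathbf 0$ and $\mathbf e_n/\eta$ |

Assign the matrix $X$ to the cell $(i_1,j_1)$ and $Y$ to $(i_1,j_k)$. For $l\ge2$, assign $Y$ to $(i_l,j_{l-1})$ and $-Y$ to $(i_l,j_l)$.

Suppose that a cell $(i_l,j_{l'})$ with matrix $W$ is played with tactics $\boldsymbol\alpha,\boldsymbol\beta$, and let $\omega=\boldsymbol\alpha^{\mathsf T}W\boldsymbol\beta$. Then player 1 gains $\theta r_l\omega$ and player 2 loses $\theta\rho(i_l,j_{l'})r_l\omega$, where $\theta>0$ is chosen below. This loss equals $\theta d_{l'}\omega$, except at $(i_1,j_k)$, where it equals $\theta hd_k\omega$.

An action of the game $G$ is an action of $G^0$ together with one tactic for each twisted cycle through it. The payoffs are those of $G^0$ plus all side payments. The number of cycles is constant, so $G$ has polynomial size. Every $\omega$ is bounded by a constant. We can thus choose a rational constant $\theta$ such that each $a_{ij}$ stays in its interval and each payoff moves by at most $\eta/4$. Side payments move along the line of their block, so $G$ is an $\Omega$-game with bounded payoffs.

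**Step 3: Decoding.** Consider an $\varepsilon$-NE of $G$. We may assume $\varepsilon\le\eta/2$, since otherwise every profile of $(R,C)$ is a $(2/\eta)\varepsilon$-NE. Forgetting the tactics gives an $\eta$-NE of $G^0$. By Step 1, there is a twisted cycle whose actions all have probability at least $\eta$. Fix one.

Let $\mathbf p_l$ be the expectation of the tactic used at $i_l$ for this cycle, counted as $\mathbf 0$ when $i_l$ is not played. Define $\mathbf q_l$ in the same way for $j_l$. Then $\mathbf p_1,\mathbf q_1$ are nonnegative, with $\ell_1$-norms in $[\eta,1]$. We consider only deviations that change this cycle's tactic at a single action. They affect neither the payoffs from $G^0$ nor those from other side games.

For $l\ge2$, player 1 can replace $\mathbf p_l$ by any vector of $\ell_1$-norm at most $h+1$. Hence
$$\mathbf p_l^{\mathsf T}Y(\mathbf q_{l-1}-\mathbf q_l)\ge(h+1)\|Y(\mathbf q_{l-1}-\mathbf q_l)\|_\infty-O(\varepsilon).\tag{3}$$
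Define $\Delta=\|Y(\mathbf q_1-\mathbf q_k)\|_\infty$ and
$$\Psi(\mathbf q_1,\dots,\mathbf q_k)=\mathbf p_1^{\mathsf T}X\mathbf q_1+h\,\mathbf p_1^{\mathsf T}Y\mathbf q_k+\sum_{l=2}^k\mathbf p_l^{\mathsf T}Y(\mathbf q_{l-1}-\mathbf q_l).$$
By (2), (3) and the triangle inequality,
$$\Psi(\mathbf q_1,\dots,\mathbf q_k)\ge-\mathbf p_1^{\mathsf T}C\mathbf q_1-h\Delta+(h+1)\Delta-O(\varepsilon).\tag{4}$$

The side payment to player 2 at $j_l$ is $-\theta d_l$ times the terms of $\Psi$ that contain $\mathbf q_l$. Player 2 can replace any $\mathbf q_l$ by any $\mathbf q'\ge\mathbf 0$ with $\|\mathbf q'\|_1=\|\mathbf q_1\|_1$. Dividing the resulting $k$ inequalities by $\theta d_l$ and adding them gives
$$\Psi(\mathbf q_1,\dots,\mathbf q_k)\le\Psi(\mathbf q',\dots,\mathbf q')+O(\varepsilon)=-\mathbf p_1^{\mathsf T}C\mathbf q'+O(\varepsilon).$$
Together with (4), this yields
$$\mathbf p_1^{\mathsf T}C(\mathbf q'-\mathbf q_1)+\Delta\le O(\varepsilon).\tag{5}$$
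Taking $\mathbf q'=\mathbf q_1$ shows that $\Delta=O(\varepsilon)$.

Finally, the side payment to player 1 at $i_1$ is $\theta\mathbf p_1^{\mathsf T}(X\mathbf q_1+Y\mathbf q_k)$. The vector $X\mathbf q_1+Y\mathbf q_k$ is within $\Delta$ of $R\mathbf q_1$ in every coordinate. Therefore
$$(\mathbf p'-\mathbf p_1)^{\mathsf T}R\mathbf q_1\le O(\varepsilon)\tag{6}$$
for all $\mathbf p'\ge\mathbf 0$ with $\|\mathbf p'\|_1=\|\mathbf p_1\|_1$. Normalizing $\mathbf p_1$ and $\mathbf q_1$ multiplies the errors in (5) and (6) by at most $\eta^{-2}$. The result is an $O(\varepsilon)$-NE of $(R,C)$. ∎

## 4 Exact Nash Equilibria and the Scaled Rank

For unrestricted templates the criterion becomes explicit, and we can also classify exact equilibria. Such a template has $S\times T$ flat exactly when the matrix $(\rho_{st})$ has rank one. In that case, fixing a column type $1\in T$, we may take $r_s=1/\rho_{s1}$. Define the *scaled rank*
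$$\kappa(\Omega)=\begin{cases}\operatorname{rr}\big((\gamma_{st}/\rho_{s1})_{s,t}\big)&\text{if }(\rho_{st})\text{ has rank one},\\ \infty&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let $\Omega$ be an unrestricted template.*

*(a) If $\kappa(\Omega)\le1$, an NE of an $\Omega$-game can be computed in polynomial time.*

*(b) If $2\le\kappa(\Omega)<\infty$, computing an NE of an $\Omega$-game is PPAD-complete, and there is an FPTAS.*

*(c) If $\kappa(\Omega)=\infty$, then $\Omega$ is universal.*

*(d) $\kappa(\Omega)$ is the supremum of $\kappa(A,B)$ over all $\Omega$-games.*

Part (d) allows scalings that differ between actions of the same type. We obtain the following completeness statement.

**Corollary 1.** *Assume PPAD $\not\subseteq$ FP, and let $\Omega$ be unrestricted. Then $\Omega$-games can be solved exactly in polynomial time if and only if each has a diagonal transformation of rank at most one. They admit an FPTAS if and only if they have diagonal transformations of uniformly bounded rank.*

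The hardness in (b) rests on a construction that we will use again for contests.

### 4.1 A Game That Computes a Fixed Point

Let $F$ be given by a linear circuit as in (F4). By Lemma 4 in Appendix A, it extends to a map $F:\mathbb R^2\to[0,1]^2$ of the form
$$z_k(\mathbf y)=\max\{0,L_k(\mathbf y,\mathbf z(\mathbf y))\}\quad(k\in[K]),\qquad F(\mathbf y)=\pi\mathbf z(\mathbf y).\tag{7}$$
Here $\pi\mathbf z=(z_{K-1},z_K)$. Each $L_k$ is an affine function of $\mathbf y,z_1,\dots,z_{k-1}$, with coefficients of absolute value at most $\Gamma$, where $\Gamma\ge1$. The lemma also supplies rationals $H\ge1$ and $\beta>0$ such that:

- $\|\mathbf z(\mathbf y)\|_1\le H$ on $[0,1]^2$;
- $\|\mathbf z(\mathbf y)-\mathbf z(\mathbf y')\|_1\le H\|\mathbf y-\mathbf y'\|_1$ on $\mathbb R^2$;
- a fixed point can be computed in polynomial time from any rational $\mathbf y$ with $\|F(\mathbf y)-\mathbf y\|_1\le\beta$.

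All these numbers have polynomial bit length.

Player 2 will propose an input and the values of the gates. Player 1 will challenge a gate and indicate a direction in which the input should move. Their sets of tactics are
$$\mathcal L=\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_K\},\qquad \mathcal Z=\{\mathbf 0,H\mathbf e_1,\dots,H\mathbf e_{K-2}\}\times\{0,1\}^2 ,$$
both subsets of $\mathbb R^K$. Note that $\mathbf z(\mathbf y)\in\operatorname{conv}\mathcal Z$ for $\mathbf y\in[0,1]^2$.

**Definition 4 (Frame).** Let $0<\sigma\le1\le\chi$. A *$(\sigma,\chi)$-frame* is a finite list of rows $(\mathbf x_i,\boldsymbol\lambda_i)\in[-\chi,\chi]^2\times\mathcal L$ and columns $(\mathbf y_j,\mathbf z_j)\in[-\chi,\chi]^2\times\mathcal Z$ such that
$$\operatorname{conv}\{\mathbf x_i:\boldsymbol\lambda_i=\boldsymbol\lambda\}\supseteq[-\sigma,\sigma]^2,\qquad \operatorname{conv}\{\mathbf y_j:\mathbf z_j=\mathbf z\}\supseteq[0,1]^2$$
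for all $\boldsymbol\lambda\in\mathcal L$ and $\mathbf z\in\mathcal Z$.

Set $c_k=(\chi+1)(1+2\Gamma)^{K-k}$, $\Lambda=2\sum_kc_k$ and $H'=(\chi+c_1)H$. Define
$$\Phi(\mathbf x,\boldsymbol\lambda;\mathbf y,\mathbf z)=\langle\mathbf x,\pi\mathbf z-\mathbf y\rangle+\langle\mathbf c,\mathbf z\rangle+\Lambda\sum_k\lambda_k\big(L_k(\mathbf y,\mathbf z)-z_k\big),$$
and let $\Phi_{ij}$ be its value at row $i$ and column $j$. The game $G_\tau$ on the frame has payoffs
$$\tau\Phi_{ij}\quad\text{to player 1},\qquad \langle\mathbf x_i,\mathbf y_j\rangle-\tau\Phi_{ij}\quad\text{to player 2}.$$

**Lemma 3.** *Let $0<\tau\le\sigma/(2H')$. In every $\varepsilon$-NE of $G_\tau$, the expectation $\mathbf o$ of $\pi\mathbf z_j$ satisfies $\|F(\mathbf o)-\mathbf o\|_1\le3\varepsilon/\tau^2$.*

*Proof.* Both payoffs are affine in each player's vector. They therefore depend only on the expectations $(\mathbf x,\boldsymbol\lambda)$ and $(\mathbf y,\mathbf z)$. Write $\Phi$ for the value at these expectations. Then $\mathbf o=\pi\mathbf z\in[0,1]^2$. Put
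$$\mathbf g=\mathbf o-\mathbf y,\qquad\boldsymbol\delta=\mathbf z-\mathbf z(\mathbf y),\qquad\nu=\max\Big\{0,\max_k\big(L_k(\mathbf y,\mathbf z)-z_k\big)\Big\},\qquad\varepsilon'=\varepsilon/\tau .$$
Since $F(\mathbf o)-\mathbf o=F(\mathbf o)-F(\mathbf y)-\pi\boldsymbol\delta$, we have
$$\|F(\mathbf o)-\mathbf o\|_1\le H\|\mathbf g\|_1+\|\boldsymbol\delta\|_1.\tag{8}$$

We first bound the errors at the gates. If $z_k(\mathbf y)=0$, then $\delta_k\ge0$. Otherwise $z_k(\mathbf y)=L_k(\mathbf y,\mathbf z(\mathbf y))$, while $z_k\ge L_k(\mathbf y,\mathbf z)-\nu$. In both cases $\delta_k\ge-\nu-\Gamma\sum_{l<k}|\delta_l|$, and so
$$\delta_k\ge|\delta_k|-2\nu-2\Gamma\sum_{l<k}|\delta_l| .$$
Multiply by $c_k$ and sum over $k$. Since $c_l-2\Gamma\sum_{k>l}c_k=\chi+1$, we obtain
$$\langle\mathbf c,\boldsymbol\delta\rangle+\Lambda\nu\ge(\chi+1)\|\boldsymbol\delta\|_1.\tag{9}$$

Player 1 can deviate to the vector $\sigma\operatorname{sign}(\mathbf g)$, together with a tactic that attains $\nu$. Hence
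$$\Phi\ge\sigma\|\mathbf g\|_1+\langle\mathbf c,\mathbf z\rangle+\Lambda\nu-\varepsilon'.$$
The last term in the definition of $\Phi$ is at most $\Lambda\nu$. This fact and (9) give, respectively,
$$\langle\mathbf x,\mathbf g\rangle\ge\sigma\|\mathbf g\|_1-\varepsilon',\qquad \Phi\ge\langle\mathbf c,\mathbf z(\mathbf y)\rangle+(\chi+1)\|\boldsymbol\delta\|_1-\varepsilon'.\tag{10}$$

Player 2 can deviate to $(\mathbf o,\mathbf z(\mathbf o))$, where every $L_k-z_k$ is nonpositive. By (8), the resulting value $\Phi'$ satisfies
$$\Phi'\le\langle\mathbf x,F(\mathbf o)-\mathbf o\rangle+\langle\mathbf c,\mathbf z(\mathbf o)\rangle\le\langle\mathbf c,\mathbf z(\mathbf y)\rangle+H'\|\mathbf g\|_1+\chi\|\boldsymbol\delta\|_1 .$$
The gain from this deviation is $\langle\mathbf x,\mathbf g\rangle+\tau(\Phi-\Phi')$, and it is at most $\tau\varepsilon'$. Substituting (10) gives
$$(\sigma-\tau H')\|\mathbf g\|_1+\tau\|\boldsymbol\delta\|_1\le(1+2\tau)\varepsilon'\le3\varepsilon'.$$
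Since $\sigma-\tau H'\ge\tau H'\ge\tau H$, the claim follows from (8). ∎

### 4.2 Proof of Theorem 2

When $\kappa(\Omega)<\infty$, put $r_s=1/\rho_{s1}$, $d_t=r_s\rho_{st}$ and $e_{st}=r_s\gamma_{st}$. Then $d_ta_{ij}+r_sb_{ij}=e_{st}$ on block $(s,t)$, and $E=(e_{st})$ has reduced rank $\kappa(\Omega)$.

**(a)** The scaled payoff sum has reduced rank at most one, so Lemma 1 and (F1) apply.

**(b)** Every profile is flat, so Theorem 1 gives the FPTAS. Membership in PPAD is (F2).

For hardness, the differenced matrix of Section 1.1 has a nonzero $2\times2$ minor. Hence $E$ has a $3\times3$ submatrix of reduced rank two. We use only its types, numbered $1,2,3$. Let $\bar e_t=\frac13\sum_se_{st}$ and
$$\mathbf y^1=(-1,-1),\qquad\mathbf y^2=(4,-1),\qquad\mathbf y^3=(-1,4).\tag{11}$$
This triangle contains $[0,1]^2$ in its interior. By affine interpolation, there are unique rational $\mathbf x^s$ and $v_s$ with
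$$e_{st}-\bar e_t=\langle\mathbf x^s,\mathbf y^t\rangle+v_s\qquad(s,t\in[3]).$$
Summing over $s$ gives $\sum_s\mathbf x^s=\mathbf 0$. The vectors $\mathbf x^s$ span $\mathbb R^2$, as otherwise the submatrix would have reduced rank at most one. Thus they form a triangle with the origin in its interior.

It follows that the rows $(\mathbf x^s,\boldsymbol\lambda)$ and columns $(\mathbf y^t,\mathbf z)$, over all $s,t\in[3]$, $\boldsymbol\lambda\in\mathcal L$ and $\mathbf z\in\mathcal Z$, form a frame with rational constants $\sigma,\chi$. Give them the types $s$ and $t$, let $\tau=\sigma/(2H')$, and define an $\Omega$-game by
$$a_{ij}=\frac{\tau\Phi_{ij}+\bar e_t}{d_t},\qquad b_{ij}=\gamma_{st}-\rho_{st}a_{ij}.$$
Then
$$d_ta_{ij}=\tau\Phi_{ij}+\bar e_t,\qquad r_sb_{ij}=\langle\mathbf x^s,\mathbf y^t\rangle-\tau\Phi_{ij}+v_s .$$
So $G_\tau$ is a diagonal transformation of this game. By Lemmas 1 and 3, every NE yields a fixed point of $F$. Hardness follows from (F4).

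**(c)** The matrix $(\rho_{st})$ has a nonzero $2\times2$ minor, which gives a non-flat rectangle. Take one action of each of its four types. Set $a_{ij}=M$ on the diagonal and $a_{ij}=-M$ off it. For large $M$, player 1 strictly prefers to match and player 2 strictly prefers to mismatch. The only NE is then completely mixed, so it is not flat. Theorem 1 applies.

**(d)** Scaling by types gives $\kappa(A,B)\le\kappa(\Omega)$. For the converse, fix an integer $k$ with $0\le k<\kappa(\Omega)$. Consider the $\Omega$-games with $N$ actions of each type. They are parametrized by an arbitrary rational matrix $A$.

Suppose that $W=AD_1+D_2B$ has reduced rank at most $k$. Its entries are
$$w_{ij}=(d_j-r_i\rho_{st})a_{ij}+r_i\gamma_{st}.$$
Let $\mathcal X$ be the set of cells with $d_j\ne r_i\rho_{st}$. Every subgame with one action of each type contains a cell of $\mathcal X$. Otherwise $(\rho_{st})$ would have rank one and $W$ would contain a positive multiple of $E$, forcing $\kappa(\Omega)\le k$. A uniformly random such subgame contains a given cell with probability $N^{-2}$. Therefore $|\mathcal X|\ge N^2$.

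On $\mathcal X$ we have
$$a_{ij}=\frac{w_{ij}-r_i\gamma_{st}}{d_j-r_i\rho_{st}}.$$
As $\operatorname{rank}W\le k+2$, these are rational functions of $O(N)$ parameters: the scalings and the entries of a factorization of $W$. For large $N$ there are more functions than parameters. The entries of $A$ then satisfy a nonzero polynomial equation that depends only on $\mathcal X$.

There are finitely many sets $\mathcal X$, so some rational $A$ violates all these equations. Its game has $\kappa(A,B)>k$. ∎

### 4.3 Three Simple Examples

Suppose the winner of a conflict receives a prize determined by the winner's own type. Then $a_{ij}=r_sw_{ij}$ and $b_{ij}=d_t(1-w_{ij})$, where $w_{ij}$ is the probability that player 1 wins. The scaled sum is $r_sd_t$, so case (a) applies for any number of types.

Next take $\rho_{st}=1$ and $(\gamma_{st})=\operatorname{diag}(1,1,0)$. These games are zero-sum except on two blocks, where the payoffs sum to one. The scaled rank is two, so case (b) applies.

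Finally take two types per player, with $b_{ij}=-a_{ij}$ on three blocks and $b_{ij}=-ha_{ij}$ on the fourth. For every fixed positive rational $h\ne1$, case (c) applies.

## 5 Two-Player Contests

Risk-neutral two-player contests are strategically zero-sum, and hence solvable by linear programming. See [2] for discrete Tullock contests. Risk aversion is a standard extension of the model [14]. Here a player's type is an effort level, so there are infinitely many types, and the winning probability is confined to $[0,1]$.

Call a utility function $U:[-1,1]\to\mathbb R$ *regular* if it has a continuous positive derivative, and its value at a rational point can be computed to $n$ bits in time polynomial in $n$ and the length of the point. It has *constant absolute risk aversion* (CARA) if, up to a positive affine change, $U(x)=x$ or $U(x)=e^{\alpha x}/\alpha$ with $\alpha\neq0$.

**Definition 5 (Contest).** Fix regular $U_1,U_2$. A *contest* consists of the following rational data:

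- prizes $V_1,V_2\in(0,1]$;
- efforts $\xi_1<\dots<\xi_m$ and $\zeta_1<\dots<\zeta_n$ in $[0,1]$;
- probabilities $w_{ij}\in[0,1]$ that player 1 wins.

The payoffs are
$$a_{ij}=w_{ij}U_1(V_1-\xi_i)+(1-w_{ij})U_1(-\xi_i),$$
$$b_{ij}=(1-w_{ij})U_2(V_2-\zeta_j)+w_{ij}U_2(-\zeta_j).$$
The contest is *monotone* if $w_{ij}$ is strictly increasing in $i$ and strictly decreasing in $j$.

Payoffs may be irrational, so high precision takes the place of exactness. The problem $\mathrm{Contest}(U_1,U_2)$ asks for an $\varepsilon$-NE, given a contest and a rational $\varepsilon>0$ in binary.

**Theorem 3.** *Let $U_1,U_2$ be regular. If at least one of them is CARA, then $\mathrm{Contest}(U_1,U_2)$ can be solved in polynomial time. Otherwise it is PPAD-complete, even for monotone contests. In both cases there is an FPTAS.*

*Proof.* For $k=1,2$ put
$$\ell_k(\xi)=\tfrac12\big(U_k(V_k-\xi)+U_k(-\xi)\big),\qquad f_k(\xi)=U_k(V_k-\xi)-U_k(-\xi).$$
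Then $f_k\ge V_k\min U_k'>0$ and $\ell_k'\le-\min U_k'<0$. At efforts $\xi,\zeta$ and winning probability $\frac12+\omega$, the payoffs are $a=\ell_1(\xi)+f_1(\xi)\omega$ and $b=\ell_2(\zeta)-f_2(\zeta)\omega$. Therefore
$$f_2(\zeta)\,a+f_1(\xi)\,b=\ell_1(\xi)f_2(\zeta)+f_1(\xi)\ell_2(\zeta).\tag{12}$$

**Algorithms.** Rounding the payoffs and using (F2) shows membership in PPAD.

For the FPTAS, round the values of $\ell_k,f_k$ to rationals, raising the values of $f_k$ to at least $\varepsilon$. The payoffs move by $O(\varepsilon)$. By (12), Algorithm 1 applies to the scaled game with vectors of dimension two. Lemma 1 applies with $\mu=O(1/\varepsilon)$, so running the algorithm with accuracy $\varepsilon^4$ gives an $O(\varepsilon)$-NE.

Now suppose, by symmetry, that $U_1$ is CARA. By Lemma 5 in Appendix A, $f_1=\theta\ell_1+\theta_0$. The coefficients are bounded and can be computed from the values at $\xi=0$ and $\xi=1$. Round $\theta,\theta_0$ and the values of $\ell_1,\ell_2,f_2$, and define the rounded $f_1$ by the same identity. Polynomially many bits keep $f_1,f_2$ positive and move each payoff by at most $\varepsilon/2$. The right side of (12) becomes
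$$\ell_1(\xi)\big(f_2(\zeta)+\theta\ell_2(\zeta)\big)+\theta_0\ell_2(\zeta),$$
which has reduced rank at most one. So an NE of the rounded game can be computed in polynomial time. It is an $\varepsilon$-NE of the contest.

**Hardness.** Suppose that neither utility is CARA. Fix prizes $V_1,V_2$ as in Lemma 5. For arbitrarily small $\delta$, the lemma gives open intervals $J_1,J_2\subseteq(0,1)$ of length at most $\delta$. It also gives rationals $\xi^1,\xi^2,\xi^3\in J_1$ and $\zeta^1,\zeta^2,\zeta^3\in J_2$ whose images under $(\ell_1,f_1)$ and $(\ell_2,f_2)$, respectively, are affinely independent.

Add constants to the utilities so that $\sum_s\ell_1(\xi^s)=0$ and $\ell_2(\zeta^1)=0$. Then $|\ell_k|=O(\delta)$ on $J_k$. Let $\bar f=\frac13\sum_sf_1(\xi^s)$ and
$$\omega_0(\xi,\zeta)=\frac1{f_1(\xi)}\left(\frac{\bar f\,\ell_2(\zeta)}{f_2(\zeta)}-\ell_1(\xi)\right).$$
On $J_1\times J_2$ we have
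$$|\omega_0|=O(\delta),\qquad\partial_\xi\omega_0=-\frac{\ell_1'}{f_1}+O(\delta),\qquad\partial_\zeta\omega_0=\frac{\bar f\,\ell_2'}{f_1f_2}+O(\delta),$$
with constants depending only on the original utilities and the prizes. Fix $\delta$ so small that $|\omega_0|\le\frac14$, and that $\partial_\xi\omega_0$ and $-\partial_\zeta\omega_0$ exceed a positive constant.

Put
$$\mathbf x(\xi)=\big(\ell_1(\xi),\,f_1(\xi)-\bar f\big),\qquad\mathbf y(\zeta)=\big(f_2(\zeta),\,\ell_2(\zeta)\big).$$
If $\omega=\omega_0+\varphi/(f_1f_2)$ for a number $\varphi$, direct substitution gives
$$f_2a=\varphi+\bar f\ell_2(\zeta),\qquad f_1b=\langle\mathbf x(\xi),\mathbf y(\zeta)\rangle-\varphi.\tag{13}$$

Choose the invertible affine map $\hat{\mathbf y}=P\mathbf y+\mathbf y^0$ that sends the points $\mathbf y(\zeta^t)$ to the points (11), and set $\hat{\mathbf x}=P^{-\mathsf T}\mathbf x$. Then $\langle\hat{\mathbf x},\hat{\mathbf y}\rangle-\langle\mathbf x,\mathbf y\rangle$ depends only on $\xi$. The points $\hat{\mathbf x}(\xi^s)$ form a nondegenerate triangle with centroid $\mathbf 0$.

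By continuity, there are rational constants $\sigma,\chi$ and, for each player, three disjoint intervals in $J_k$ around the chosen efforts, with the following properties:

- the vectors $\hat{\mathbf x},\hat{\mathbf y}$ stay in $[-\chi,\chi]^2$;
- any choice of one effort from each interval of player 1 gives an $\hat{\mathbf x}$-triangle containing $[-\sigma,\sigma]^2$;
- any such choice for player 2 gives a $\hat{\mathbf y}$-triangle containing $[0,1]^2$.

All choices so far depend only on $U_1,U_2$.

Now let a linear circuit for $F$ be given. Place $|\mathcal L|$ equally spaced rational efforts in each interval of player 1, and label them bijectively by $\mathcal L$. Do the same for player 2 with $\mathcal Z$. Together with the vectors $\hat{\mathbf x}(\xi_i)$ and $\hat{\mathbf y}(\zeta_j)$, the labels form a $(\sigma,\chi)$-frame.

The matrix $\omega_0(\xi_i,\zeta_j)$ increases in $i$ and decreases in $j$ by at least $\Delta$ at each step, where $\Delta\le1$ is a constant multiple of $1/K$. Set
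$$w_{ij}=\frac12+\omega_0(\xi_i,\zeta_j)+\frac{\tau\Phi_{ij}}{f_1(\xi_i)f_2(\zeta_j)}.$$
Choose a positive $\tau\le\sigma/(2H')$ of polynomial bit length such that the last term has absolute value at most $\Delta/8$. By (13), $G_\tau$ is a diagonal transformation of the resulting game, with scalings between two positive constants.

Each $w_{ij}$ is a rational expression in values of $U_1,U_2$ at rational points, with denominators bounded away from zero. It can therefore be approximated in time polynomial in the number of bits required. Round it with error at most $\min\{\varepsilon,\Delta/8\}$. The rounded probabilities lie in $[0,1]$ and define a monotone contest.

By Lemma 1, an $\varepsilon$-NE of this contest corresponds to an $O(\varepsilon)$-NE of $G_\tau$. Take $\varepsilon$ to be a sufficiently small constant multiple of $\tau^2\beta$. Lemma 3 gives a point $\mathbf o$ with $\|F(\mathbf o)-\mathbf o\|_1\le\beta/2$. In polynomial time we compute a rational $\mathbf o'$ with $\|\mathbf o'-\mathbf o\|_1\le\beta/(2H+2)$. Then $\|F(\mathbf o')-\mathbf o'\|_1\le\beta$, so we obtain a fixed point of $F$. Hardness follows from (F4). ∎

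## 6 Conclusion

For unrestricted piecewise zero-sum classes, diagonal transformations account for all tractability, unless PPAD $\subseteq$ FP. Scaled rank at most one gives exact algorithms, and bounded scaled rank gives approximation schemes. Every other class simulates all bimatrix games. The same method singles out constant absolute risk aversion as the condition for high-precision tractability of two-player contests with regular utilities.

Two questions remain for templates with bounded intervals. We have classified their approximate equilibria but not their exact equilibria. We also do not know whether the condition in Theorem 1 is decidable, since we have no bound on the size of the smallest game without a flat NE.

## A Some Auxiliary Results on Circuits and Utility Functions

**Lemma 4.** *From a linear circuit for $F:[0,1]^2\to[0,1]^2$, one can compute in polynomial time an extension (7) and numbers $\Gamma,H,\beta$ with the properties listed in Section 4.1.*

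*Proof.* Apply $y\mapsto\max\{0,1-\max\{0,1-y\}\}$ to each input. This extends $F$ to $\mathbb R^2$ without changing its fixed points. Replace each gate $\max\{a,b\}$ by $a+\max\{0,b-a\}$, apply $\max\{0,\cdot\}$ to the two outputs, and eliminate the linear gates. This gives (7).

Each coefficient is a sum, over paths in the circuit, of products of the constants on the path. It therefore has polynomial bit length. Let $\Gamma\ge1$ bound all coefficients, including the constant terms. Induction on $k$ shows that $H=3(1+\Gamma)^K$ satisfies both bounds on $\mathbf z$.

Given $\mathbf y$, fix for each gate a branch of the maximum that is active at $\mathbf y$. These choices define a polyhedron containing $\mathbf y$ on which $F$ is affine. Minimizing $\|F(\mathbf y')-\mathbf y'\|_1$ over this polyhedron is a linear program whose size is polynomial in the circuit size, independently of $\mathbf y$. Its value is thus either zero or greater than a computable $\beta>0$ of polynomial bit length. If $\|F(\mathbf y)-\mathbf y\|_1\le\beta$, the value is zero, and an optimal solution is a fixed point. ∎

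The next lemma is a local form of Pfanzagl's characterization of linear and exponential utility [11].

**Lemma 5.** *Let $U$ be regular, and define $\ell,f$ from $U$ and a prize $V$ as in Section 5. If $U$ is CARA, then $f$ is an affine function of $\ell$ for every $V$. Otherwise there is a rational $V\in(0,1]$ for which there are arbitrarily short open subintervals of $(0,1)$ containing three rationals with affinely independent images under $(\ell,f)$.*

*Proof.* The pair $(\ell,f)$ is an invertible linear image of $(U(-\xi),U(V-\xi))$. For CARA utility the latter curve is straight, and $\ell$ is strictly decreasing. This proves the first claim.

Suppose that the conclusion of the second claim fails. For each rational $V$, the curve is then locally straight, by continuity. It is injective, so the lines for overlapping intervals coincide, and the whole curve is straight. Hence
$$U(x+V)=\mu(V)U(x)+\mu_0(V)\qquad(-1\le x\le0),$$
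where
$$\mu(V)=\frac{U(V)-U(V-1)}{U(0)-U(-1)}>0,\qquad\mu_0(V)=U(V)-\mu(V)U(0).$$
By continuity this holds for all $V\in[0,1]$. Differentiating in $V$ gives
$$U'(x+V)=\mu'(V)U(x)+\mu_0'(V).$$
Since $U(x)$ is an affine function of $U(x+V)$, the derivative $U'$ is an affine function of $U$ on each interval $[V-1,V]$. These intervals overlap and $U$ is strictly increasing, so a single affine function serves on all of $[-1,1]$. Thus $U'=\alpha U+\alpha_0$ for constants $\alpha,\alpha_0$, and $U$ is CARA. ∎
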